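# Predictive Control under Hard Constraints: A Gap between Regret $T/k^2$ and $Te^{-c\sqrt k}$

Claude

*Autonomous unpublished manuscript*

## 1. Constrained Control: Formulation

We study a linear time-varying (LTV) system with hard state and input constraints,

$$x_t=A_tx_{t-1}+B_tu_t+w_t,\qquad x_t\in X\subset\mathbb R^n,\quad u_t\in U\subset\mathbb R^m,$$

started from $x_0\in X$. Writing $z_t=(x_t,u_t)$, the total cost is

$$\mathcal J=\sum_{t=1}^T h_t(z_t),\qquad h_t(z_t)=f_t(x_t)+c_t(u_t).$$

- Before choosing $u_t$, the controller sees $(A_\tau,B_\tau,w_\tau,f_\tau,c_\tau)$ exactly for all $\tau\le t+k-1$.
- Controllers may be nonlinear and randomized. They must satisfy the constraints at every step.

## 2. Constrained Control: What Is Known

- Without constraints, the value of predictions is well understood.
  - Regret decays exponentially in $k$ for time-invariant systems [3, 4].
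  - Lin et al. [1] derive regret $O(\lambda^kT)$ and competitive ratio $1+O(\lambda^k)$ for model predictive control (MPC) in LTV systems from a perturbation bound. They leave constraints open.
- With constraints, the guarantees need additional structure.
  - State constraints are covered when the dynamics reduce to a switching cost [5].
  - General results assume regularity of the active constraints along optimal trajectories [2, 6, 7], or a turnpike property [8].
  - Perturbation decay can fail, as an inventory example in [2] shows.
- So what are predictions worth when constraints are active in arbitrary patterns?

We answer this for well-conditioned costs, assuming only that the state can always be kept strictly inside $X$. The formal statement is Theorem 6.

- **A universal guarantee.** For arbitrary compact convex constraints, a tapered average of MPC-type plans is $(1+O(k^{-2}))$-competitive.
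- **A gap.** For polytopic constraints, every class of systems is of one of two types, up to an arbitrarily small enlargement of the class. Either the best possible regret is $\Theta(T/k^2)$, or ordinary MPC has regret $O(Te^{-c\sqrt k})$.
- **A criterion.** The type is decided by the presence of a *neutral cycle*, a periodic motion along which the active constraints create a conserved quantity.
- **Sharpness.** The exponent $\sqrt k$ cannot be improved, by any controller. In the slow case, ordinary MPC can have regret $\Omega(T/k)$.

In particular, the implication in [1] has a converse. If any controller has regret $o(k^{-2})T$ on a neighborhood of a class, then the class satisfies a decaying perturbation bound.

## 3. Preliminaries

### Performance metrics

Let $\mathrm{OPT}$ be the offline optimal cost. The *regret* of a controller is the supremum over instances of $\mathbb E\mathcal J-\mathrm{OPT}$. A controller is *$\rho$-competitive* if $\mathbb E\mathcal J\le\rho\,\mathrm{OPT}$ on every instance. The positive constants $C,c$ may change from line to line and never depend on $k$ or $T$.

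### Assumptions on the model

A *class* $\mathcal C$ is a finite directed graph in which each edge carries a compact set of triples $(A,B,w)$. An instance follows a walk and takes one triple from each edge it crosses. This covers time-invariant, periodic and arbitrarily switching dynamics. The class $\mathcal C^\varepsilon$ replaces each set by its closed $\varepsilon$-neighborhood. The initial state and the costs are adversarial.

**Assumption 1.** The costs $f_t,c_t$ are $\mu$-strongly convex and $\ell$-smooth, with minimum value $0$. Their minimizers lie within a fixed distance $D>0$ of $X$ and $U$, respectively.

**Assumption 2.** The sets $X,U$ are compact and convex, with nonempty interiors and diameters at most $R$. For every admissible $(A,B,w)$ and every $x\in X$, there is an *inward input* $v\in U$ such that $X$ contains the ball of radius $\sigma>0$ around $Ax+Bv+w$.

Assumption 2 is a strict form of control invariance [10]. It persists on $\mathcal C^\varepsilon$ for small $\varepsilon$, with $\sigma/2$ in place of $\sigma$. We only consider such $\varepsilon$.

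### Optimization problems

A *plan* on $[a,b]$ minimizes $\sum_{t=a}^b h_t(z_t)$ subject to the constraints and dynamics, from a given $x_{a-1}\in X$. A *free-start plan* omits the dynamics at stage $a$. The controller $\mathsf{MPC}_k$ applies the first input of the plan on $[t,\min(t+k-1,T)]$ from its current state.

Assumption 2 gives Slater's condition. Hence every plan has costates $p_t$ and outer normals $\nu_t^x\in N_X(x_t)$, $\nu_t^u\in N_U(u_t)$ such that

$$\nabla f_t(x_t)+\nu^x_t=p_t-A_{t+1}^\top p_{t+1},\qquad \nabla c_t(u_t)+\nu^u_t=-B_t^\top p_t. \tag{1}$$

Here $p_{b+1}=0$, and $p_a=0$ for a free-start plan.

**Lemma 1 (bounded costates).** *Every plan satisfies $\sum_t|p_t|^2\le C\sum_th_t(z_t)$ and $|p_t|\le L$, with $C,L$ independent of the horizon.*

*Proof.* Put $H_t=\max_{x\in X}\langle p_t,x-x_t\rangle\le R|p_t|$. Take a stage $t$ at which the dynamics are imposed, a point $x\in X$, and its inward input $v$. Then

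$$\langle p_t,A_t(x-x_{t-1})+B_t(v-u_t)\rangle\le H_t-\sigma|p_t|.$$

By (1), $\langle B_t^\top p_t,v-u_t\rangle\ge-R|\nabla c_t|$, where gradients are evaluated along the plan. Therefore

$$\langle A_t^\top p_t,x-x_{t-1}\rangle\le H_t-\sigma|p_t|+R|\nabla c_t|.$$

Choosing $x=x_{t-1}$ gives $\sigma|p_t|\le H_t+R|\nabla c_t|$. Maximizing over $x$ and using (1) gives, for $t>a$,

$$H_{t-1}\le(1-\sigma/R)H_t+R|\nabla f_{t-1}|+R|\nabla c_t|,\qquad H_b\le R|\nabla f_b|.$$

It follows that $|p_t|\le C\sum_{j=t}^b(1-\sigma/R)^{j-t}|\nabla h_j|$. The first claim follows from Young's convolution inequality and $|\nabla h_j|^2\le2\ell h_j$. The second follows because the gradients are bounded on $X\times U$. ∎

### Neutral cycles

Suppose $X$ and $U$ are polytopes. Along a feasible trajectory $\bar z$, let $\mathcal T^x_t$ and $\mathcal T^u_t$ be the linear spaces parallel to the smallest faces containing $\bar x_t$ and $\bar u_t$.

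**Definition.** A *neutral cycle* consists of admissible periodic dynamics along a closed walk, a feasible periodic trajectory $\bar z$, and periodic vectors $\xi_t\in\mathcal T^x_t$, $\eta_t\in\mathcal T^u_t$, $\pi_t\in\mathbb R^n$ such that

$$\xi_t=A_t\xi_{t-1}+B_t\eta_t,\quad A_t^\top\pi_t-\pi_{t-1}\perp\mathcal T^x_{t-1},\quad B_t^\top\pi_t\perp\mathcal T^u_t,\quad\langle\pi_t,\xi_t\rangle=1. \tag{2}$$

Every trajectory that stays on these faces conserves $\langle\pi_t,x_t-\bar x_t\rangle$. Displacing $\bar z$ along $(\xi,\eta)$ changes the conserved value. The definition does not involve the costs.

A battery that alternately charges and discharges at full power is an example. Take $x_t=x_{t-1}+u_t$, $X=U=[-1,1]$, $\bar u_t=2\bar x_t=(-1)^t$, $\xi_t=\pi_t=1$ and $\eta_t=0$.

### Structure of the proof

Sections 4–6 prove three building blocks, and Section 7 assembles them. The perturbation bound is assumed at first and is established in Section 8. Section 9 proves sharpness.

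## 4. What Does Decay Buy?

We say that a class satisfies **(PB)** if any two plans with the same data and the same initial state $x_{a-1}$, whose horizons both contain $[a,b]$, obey

$$|z_t-z_t'|\le Ce^{-c\sqrt{b-t}},\qquad a\le t\le b. \tag{PB}$$

**Lemma 2.** *Under (PB), $\mathsf{MPC}_k$ has regret at most $CTe^{-c\sqrt k}$.*

*Proof.* Let $V_t(x)$ be the optimal cost of stages $t+1,\dots,T$ from $x_t=x$. At every $x\in X$ it has a subgradient $A_{t+1}^\top p_{t+1}$, so it is uniformly Lipschitz by Lemma 1.

Let $z_t$ be the MPC trajectory, and let $z_t^\circ$ be the first stage of the plan on $[t,T]$ from $x_{t-1}$. Telescoping gives

$$\mathcal J-\mathrm{OPT}=\sum_t\big[h_t(z_t)+V_t(x_t)-h_t(z_t^\circ)-V_t(x_t^\circ)\big]\le C\sum_t|z_t-z_t^\circ|.$$

Terms with $t+k-1\ge T$ vanish. Apply (PB) to the others. ∎

## 5. Why Does a Neutral Cycle Slow Every Controller?

The adversary makes the controller choose the conserved quantity before its price is revealed.

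**Lemma 3.** *If $\mathcal C^{\varepsilon/2}$ contains a neutral cycle, then every controller has regret at least $cT/k^2$ on $\mathcal C^\varepsilon$ for $T\ge Ck$. This holds with quadratic tracking costs, even if all dynamics and disturbances are known in advance.*

*Proof.* By repeating the cycle, assume its period is $d\ge n$. Let $S_t(z)\ge0$ be the total slack, at $z\in X\times U$, of the constraints active at $\bar z_t$. This function is affine. The normals of the active constraints span the orthogonal complements of $\mathcal T_t^x$ and $\mathcal T_t^u$.

For a feasible trajectory of the cycle's dynamics, put $I_t=\langle\pi_t,x_t-\bar x_t\rangle$. Then

$$I_t-I_{t-1}=\langle A_t^\top\pi_t-\pi_{t-1},x_{t-1}-\bar x_{t-1}\rangle+\langle B_t^\top\pi_t,u_t-\bar u_t\rangle.$$

By (2), the right side is a linear combination of those slacks. Hence, for a constant $K$,

$$|I_{t_2}-I_{t_1}|\le K\sum_{t=t_1}^{t_2}S_t(z_t). \tag{3}$$

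*The instance.* Start at $\bar x_0$, and let $N$ be the least multiple of $d$ exceeding $k$. Each episode consists of $d$ *free* stages followed by $N$ *locked* stages. The last locked stretch is extended to reach $T$.

Locked stages follow the cycle. In free stages, move $\bar z_t$ slightly into the interior of $X\times U$. Also perturb the matrices slightly so that the $d$-step controllability matrix has full rank. This is possible because the rank-deficient choices form a proper algebraic subset. Adjust the disturbances so that $\bar z$ remains a trajectory. All these changes can be made inside $\mathcal C^\varepsilon$, independently of $k$.

Every stage has cost $\frac\mu2|z-\bar z_t|^2$. On a locked stretch $[t_1,t_2]$, add $\theta KS_t(z)$. At $t_2$, also add $-\theta s\langle\pi_{t_2},x-\bar x_{t_2}\rangle$, where $s$ is a fresh uniform sign. For small $\theta>0$ these costs satisfy Assumption 1 up to additive constants, which do not affect regret.

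*The controller's cost.* By (3), an episode costs at least $-\theta sI_{t_1}$. Since $t_2-t_1\ge k$, the value $I_{t_1}$ is fixed before $s$ is revealed. The expected cost is therefore nonnegative.

*The offline cost.* On locked stages take $z_t=\bar z_t+\frac{\alpha s}N(\xi_t,\eta_t)$, which has $S_t(z_t)=0$. In free stages, use controllability to connect these pieces with deviations $O(\alpha/N)$. For a small constant $\alpha>0$, this trajectory is feasible and its cost per episode is at most

$$C\alpha^2/N-\theta\alpha/N\le-\theta\alpha/(2N).$$

There are $\lfloor T/(N+d)\rfloor$ episodes and $N=\Theta(k)$. Averaging over the signs proves the claim. ∎

## 6. How to Do Without Decay?

In this section $X$ and $U$ need not be polytopes. Averaging overlapping plans goes back to Averaging Fixed Horizon Control [9], whose uniform weights give an error of order $1/k$. We let the weights vanish quadratically at both ends, like the cutoff in Caccioppoli's inequality. The average then slightly violates the dynamics, and we repair it.

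### Tapered averaging

Let $\psi_j=\min(j+1,k-j)$ for $0\le j<k$, and $\psi_j=0$ otherwise. Set $Z=\sum_j\psi_j^2\ge k^3/16$ and $\varphi_j=\psi_j^2/Z$. For $0\le j<k$,

$$|\varphi_{j\pm1}-\varphi_j|\le3\psi_j/Z\le12k^{-3/2}\sqrt{\varphi_j}. \tag{4}$$

For $2-k\le s\le T$, let $z^s$ be the plan on $W_s=[s,s+k-1]\cap[1,T]$. It starts from $x_0$ if $s\le0$, and is free-start otherwise. Define

$$\hat z_t=\sum_s\varphi_{t-s}z_t^s\in X\times U,\qquad r_t=\hat x_t-A_t\hat x_{t-1}-B_t\hat u_t-w_t,$$

with $\hat x_0=x_0$. Both quantities are available at time $t$.

Let $z^*$ be the offline optimum, and write

$$\delta z^s_t=z^s_t-z_t^*,\qquad Q=\sum_{s,t}\varphi_{t-s}|\delta z_t^s|^2,\qquad\hat{\mathcal J}=\sum_th_t(\hat z_t).$$

**Lemma 4.** *We have $\hat{\mathcal J}+\frac\mu4Q\le(1+Ck^{-2})\mathrm{OPT}$ and $\sum_t|r_t|^2\le Ck^{-2}Q$.*

*Proof.* Strong convexity, (1) and the dynamics give, for $t\in W_s$,

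$$h_t(z^s_t)-h_t(z_t^*)+\tfrac\mu2|\delta z^s_t|^2\le\langle p^s_t,A_t\delta x^s_{t-1}\rangle-\langle p^s_{t+1},A_{t+1}\delta x^s_t\rangle.$$

The first inner product is zero at the first stage of $W_s$, and the second is zero at the last. Multiply by $\varphi_{t-s}$ and sum by parts. By (4), the right side becomes

$$\sum_{t\in W_s}(\varphi_{t+1-s}-\varphi_{t-s})\langle p^s_{t+1},A_{t+1}\delta x^s_t\rangle\le\frac\mu4\sum_t\varphi_{t-s}|\delta z_t^s|^2+Ck^{-3}\sum_t|p^s_t|^2.$$

The restriction of $z^*$ is feasible for the problem defining $z^s$. Lemma 1 therefore gives $\sum_t|p_t^s|^2\le C\sum_{t\in W_s}h_t(z_t^*)$. Each stage lies in $k$ windows, so summing over $s$ and applying Jensen's inequality proves the first claim.

For the second claim, subtract the dynamics of $z^*$ from the definition of $r_t$. With $\delta x_0^s=0$,

$$r_t=\varphi_0(\delta x_t^t-B_t\delta u^t_t)+\sum_{s=t-k}^{t-1}(\varphi_{t-s}-\varphi_{t-1-s})A_t\delta x^s_{t-1}.$$

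Apply (4) and Cauchy–Schwarz to these $k+1$ terms, and sum over $t$. ∎

### Restoring feasibility

**Lemma 5.** *An online controller can produce a feasible trajectory with $\sum_t|z_t-\hat z_t|^2\le C\sum_t|r_t|^2$.*

*Proof.* We maintain $x_t\in(1-\tau_t)\hat x_t+\tau_tX$, starting with $\tau_0=0$. At time $t$, set

$$\tau_t'=\min\{1,\max(\tau_{t-1},2|r_t|/\sigma)\}.$$

By convexity, $x_{t-1}=(1-\tau_t')\hat x_{t-1}+\tau_t'y$ for some $y\in X$. Let $v$ be an inward input for $y$, with successor state $y^+$. Apply $u_t=(1-\tau_t')\hat u_t+\tau_t'v$. Then

$$x_t=(1-\tau_t')(\hat x_t-r_t)+\tau_t'y^+=(1-\tau_t')\hat x_t+\tau_t'\tilde y$$

for some $\tilde y$ with $|\tilde y-y^+|\le\sigma/2$.

Let $\gamma=\sigma/(2R)$. The point $\tilde y+\gamma(\tilde y-\hat x_t)$ still lies in $X$, so the invariant holds with $\tau_t=\tau_t'/(1+\gamma)$. Finally,

$$|z_t-\hat z_t|\le2R\tau_t',\qquad\tau_t'\le\tau'_{t-1}/(1+\gamma)+2|r_t|/\sigma.$$

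Young's convolution inequality finishes the proof. ∎

We call the resulting controller *tapered MPC*. After initialization, it solves one $k$-step planning problem per stage.

## 7. Putting the Pieces Together

**Theorem 6 (main theorem).** *Let $\mathcal C$ satisfy Assumptions 1 and 2.*

1. *For every $k\ge1$, tapered MPC satisfies all constraints and is $(1+Ck^{-2})$-competitive. The constant depends only on $\mu,\ell,R/\sigma$ and bounds on $\|A_t\|,\|B_t\|$.*

2. *If $X$ and $U$ are polytopes, exactly one of the following holds.*
   - ***Fast case.*** *Some $\mathcal C^\varepsilon$ with $\varepsilon>0$ contains no neutral cycle. Then $\mathcal C^{\varepsilon/2}$ satisfies (PB), and $\mathsf{MPC}_k$ has regret at most $CTe^{-c\sqrt k}$ on it, for all $k$ and $T$.*
   - ***Slow case.*** *Every $\mathcal C^\varepsilon$ with $\varepsilon>0$ contains a neutral cycle. Then, for each small $\varepsilon>0$, all $k\ge1$ and $T\ge Ck$, the optimal regret on $\mathcal C^\varepsilon$ is $\Theta(T/k^2)$ and the optimal competitive ratio is $1+\Theta(k^{-2})$.*

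*The constants in part 2 may depend on the class, the sets $X,U$, the parameters in the assumptions, and $\varepsilon$.*

*Proof.* Smoothness, $|\nabla h_t|^2\le2\ell h_t$, and Lemmas 4 and 5 give

$$\mathcal J\le\hat{\mathcal J}+\frac Ck\sqrt{\hat{\mathcal J}Q}+\frac C{k^2}Q\le\hat{\mathcal J}+\frac\mu4Q+\frac C{k^2}(\hat{\mathcal J}+Q)\le(1+Ck^{-2})\mathrm{OPT}.$$

This is part 1. Since $\mathrm{OPT}\le CT$, the slow case follows from part 1 and Lemma 3. The fast case follows from Lemma 2 and Theorem 9 below, applied to $\mathcal C^{\varepsilon/2}$. ∎

Two time-invariant cases illustrate the criterion.

- **Stable plants with input limits are fast.** Suppose $A$ is Schur stable and $AX+BU+w\subset\operatorname{int}X$ for all admissible $w$. On any nearby cycle the states are interior, so $\pi_{t-1}=A_t^\top\pi_t$. Products of matrices close to $A$ tend to zero, so periodicity forces $\pi=0$.
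- **Marginal plants that can stay saturated are slow.** Suppose $A$ has an eigenvalue of modulus one, and some feasible periodic trajectory uses only vertices of $U$. Perturb $A$ to have a simple eigenvalue that is a root of unity, and adjust $w_t$ to make the states interior. The associated real right and left eigenspaces supply $\xi$ and $\pi$, with $\eta=0$.

## 8. No Neutral Cycle Implies Decay

From now on, $X$ and $U$ are polytopes. We show that a slowly decaying perturbation can be closed up into a neutral cycle. The monotone quantity in Step 1 is classical in turnpike theory [11]. Closing an orbit by perturbing its linear maps is an idea from smooth dynamics [12].

### Step 1: Find a monotone energy

Take two plans as in (PB), and let $\delta$ denote their difference. Put

$$q_t=-\delta p_t,\qquad E_t=\langle q_t,\delta x_t\rangle,\qquad E_{a-1}=0.$$

By (1),

$$A_{t+1}^\top q_{t+1}-q_t=\delta\nabla f_t+\delta\nu_t^x,\qquad B_t^\top q_t=\delta\nabla c_t+\delta\nu_t^u. \tag{5}$$

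The dynamics then give

$$\begin{aligned}E_t-E_{t-1}&=\langle\delta\nabla f_{t-1}+\delta\nu^x_{t-1},\delta x_{t-1}\rangle+\langle\delta\nabla c_t+\delta\nu^u_t,\delta u_t\rangle\\&\ge\mu\big(|\delta x_{t-1}|^2+|\delta u_t|^2\big),\end{aligned} \tag{6}$$

where the state term is absent at $t=a$. Each of the four pairings is nonnegative. Thus $E_t$ is nondecreasing, and $0\le E_t\le2LR$ by Lemma 1.

### Step 2: Locate a common face

When the energy barely grows, the two plans behave as if they lay on the same face.

**Lemma 7.** *For every polytope $Y$ there are $\alpha_0,C>0$ with the following property. Let $y,y'\in Y$, $\nu\in N_Y(y)$ and $\nu'\in N_Y(y')$. Suppose $\langle\nu-\nu',y-y'\rangle\le\alpha\beta$, where $0<\alpha\le\alpha_0$ and $\beta>0$. Then some face $F$ lies within $C\alpha$ of both $y$ and $y'$, and the component of $\nu-\nu'$ parallel to $F$ has norm at most $C\beta$.*

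*Proof.* Let $s_i,s_i'$ be the slacks of the defining inequalities at $y,y'$. Let $\lambda_i,\lambda_i'\ge0$ be complementary multipliers representing $\nu,\nu'$. Then

$$\langle\nu-\nu',y-y'\rangle=\sum_i(\lambda_is_i'+\lambda_i's_i).$$

For $i\in I=\{i:\max(\lambda_i,\lambda_i')>\beta\}$, both slacks are at most $\alpha$. Let $F$ be the subset of $Y$ on which the constraints in $I$ are tight. There are finitely many sets $I$, so compactness shows that $F$ is nonempty when $\alpha_0$ is small.

Hoffman's bound [13] states that the distance to a fixed nonempty polyhedron is at most a constant times the largest violation of its constraints. This gives the first claim. For the second, the normals indexed by $I$ are orthogonal to $F$, and all other multipliers are at most $\beta$. ∎

### Step 3: Close a quiet stretch into a cycle

**Lemma 8 (closing lemma).** *For every $\varepsilon>0$ there are $\kappa,M>0$ with the following property. Suppose two plans in $\mathcal C$ satisfy*

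$$0<E_t\le E_{t+1}\le(1+\kappa^2)E_t\qquad(a'\le t<b'),$$

*where $b'-a'\ge M(1+|\log E_{a'}|)$. Then $\mathcal C^\varepsilon$ contains a neutral cycle.*

*Proof.* We take $\kappa$ small. The constants in $O(\cdot)$ are independent of $\kappa$ and of the two plans. We discard a bounded number of stages at each end of the stretch, so that all neighboring indices used below are available.

**(i) Projecting onto faces.** Put $\omega_t=\min(|q_t|,|q_{t+1}|)$. By (5) and (6),

$$E_t\le\langle A_{t+1}^\top q_{t+1},\delta x_t\rangle\le E_{t+1}. \tag{7}$$

Together with the definition of $E_t$, this gives $E_t=O(\omega_t|\delta x_t|)$. Both energy increments adjacent to $t$ are at most $\kappa^2E_t$. Hence (6) yields first $|\delta x_t|=O(\kappa^2\omega_t)$, and then $|\delta u_t|=O(\kappa^2\omega_t)$. By smoothness, the same bounds hold for $\delta\nabla f_t$ and $\delta\nabla c_t$.

Apply Lemma 7 to $X$ and to $U$, with $\alpha=\kappa|\delta x_t|$ and $\beta=C\kappa\omega_t$. We obtain faces $F_t^x,F_t^u$ within $O(\kappa)$ of $x_t,u_t$. Let $P_t^x,P_t^u$ be the orthogonal projections onto their parallel spaces, and set

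$$\xi_t=P_t^x\delta x_t,\qquad\eta_t=P_t^u\delta u_t.$$

These differ from $\delta x_t,\delta u_t$ by $O(\kappa|\delta x_t|)$. Write $\zeta_t=(\xi_{t-1},\eta_t)$. The dynamics imply $|\delta x_t|=O(|\zeta_t|)$. Using (5), we see that $\pi_t=q_t$ satisfies

$$\begin{gathered}|\xi_t-A_t\xi_{t-1}-B_t\eta_t|=O(\kappa|\zeta_t|),\\|P^x_{t-1}(A_t^\top\pi_t-\pi_{t-1})|+|P_t^uB_t^\top\pi_t|=O(\kappa|\pi_t|).\end{gathered} \tag{8}$$

Two operations preserve (8), up to its constants:

- *Rescaling:* multiply $(\xi_t,\eta_t)$ by $\alpha_t>0$ and $\pi_t$ by $\beta_t>0$, where consecutive ratios in each sequence are $1+O(\kappa)$.
- *Correcting:* add to $\pi_t$ a vector of norm $O(\kappa\min(|\pi_t|,|\pi_{t+1}|))$.

We use each a bounded number of times.

The difference $\langle q_t,\xi_t\rangle-E_t$ is $O(\kappa|q_t||\delta x_t|)$ directly. By (7) and (8), it is also $O(\kappa|q_{t+1}||\delta x_t|)$. A correction parallel to $\xi_t$ therefore makes the pairing exactly $E_t$. Rescaling by $\beta_t=1/E_t$ then gives (8) with $\langle\pi_t,\xi_t\rangle=1$.

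We have $E_{a'}\le E_t\le|q_t||\delta x_t|$, and both factors on the right are bounded above. Consequently

$$\big|\log|\xi_t|\big|+\big|\log|\pi_t|\big|\le\Lambda:=C(1+|\log E_{a'}|).$$

**(ii) Finding two matching times.** Let $\Delta=\lceil\Lambda/\kappa\rceil$. If two times are at least $\Delta$ apart, a geometric rescaling with ratio $1+O(\kappa)$ can equalize their values of $|\xi_t|$. The same holds for $|\pi_t|$.

Call $t$ *regular* if $|\xi_t|\min(|\pi_t|,|\pi_{t+1}|)\le1/\kappa$. At a regular time, (8) gives $|\xi_t||P_t^x\pi_t|=O(1/\kappa)$.

Label each time by its graph node, its face $F_t^x$, whether it is regular, and the vector

$$\big(x_t,\ \xi_t/|\xi_t|,\ |\xi_t|P_t^x\pi_t\big)\ \text{ if regular},\qquad\big(x_t,\ \xi_t/|\xi_t|,\ \pi_t/|\pi_t|\big)\ \text{ otherwise}.$$

These vectors are bounded in terms of $\kappa$. Partition the labels into $M_0=M_0(\kappa)$ cells, within each of which the discrete entries agree and the vectors differ by at most $\kappa$.

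*Case A: there are $M_0+1$ regular times pairwise at least $\Delta$ apart.* Two of them, $t_1<t_2$, share a cell. Rescale with a geometric sequence $\alpha_t$ that equalizes $|\xi_{t_1}|$ and $|\xi_{t_2}|$, and with $\beta_t=1/\alpha_t$. The pairings remain $1$, so $|\pi_{t_2}|\ge1/|\xi_{t_2}|$. Writing $P=P^x_{t_1}=P^x_{t_2}$, we obtain

$$|\xi_{t_1}-\xi_{t_2}|=O(\kappa|\xi_{t_2}|),\qquad|P(\pi_{t_1}-\pi_{t_2})|=O(\kappa|\pi_{t_2}|). \tag{9}$$

*Case B: there are no such times.* Then $M_0$ intervals of length $2\Delta$ cover all regular times. If $M$ is large enough, some interval of length exceeding $M_0\Delta$ contains no regular time. It contains two times $t_1<t_2$ in one cell that are at least $\Delta$ apart.

Choose geometric sequences $\alpha_t,\beta_t$ separately, to equalize both norms at $t_1$ and $t_2$. The pairings become $\alpha_t\beta_t$. Lower each to $\chi=\min_{t_1\le t\le t_2}\alpha_t\beta_t>0$ by adding a multiple of $\xi_t$ to $\pi_t$. In terms of the vectors before rescaling, the added vector has norm at most

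$$\beta_t/|\xi_t|<\kappa\beta_t\min(|\pi_t|,|\pi_{t+1}|),$$

because $t$ is not regular. So this is a permitted correction. After dividing all $\pi_t$ by $\chi$, we again have (8), (9) and unit pairings.

**(iii) Gluing the ends.** Replace $\xi_{t_2}$ by $\xi_{t_1}$, and replace $\pi_{t_2}$ by $\pi_{t_2}+P(\pi_{t_1}-\pi_{t_2})$. Repeat stages $t_1+1,\dots,t_2$ periodically.

By (9), relation (8) survives at stage $t_2$. At stage $t_1+1$, the vector $\pi_{t_1}$ enters (8) only through $P\pi_{t_1}$, which now equals $P\pi_{t_2}$. Thus (8) and the unit pairings hold around the whole cycle.

**(iv) Making the equations exact.** Fix $t$. Write $G=[A_t\ B_t]$, $\zeta=\zeta_t$, $\pi=\pi_t$ and $\Pi=\operatorname{diag}(P^x_{t-1},P^u_t)$. The residuals in (8) are

$$r=\xi_t-G\zeta,\qquad s=\Pi\big((\pi_{t-1},0)-G^\top\pi\big).$$

The unit pairings and $\Pi\zeta=\zeta$ give $\langle\pi,r\rangle=1-\langle\pi,G\zeta\rangle=\langle s,\zeta\rangle$. Hence the matrix

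$$\Gamma=\frac{r\zeta^\top}{|\zeta|^2}+\frac{\pi s^\top}{|\pi|^2}-\frac{\langle\pi,r\rangle\,\pi\zeta^\top}{|\pi|^2|\zeta|^2}$$

satisfies $\Gamma\zeta=r$, $\Gamma^\top\pi=s$ and $\|\Gamma\|=O(\kappa)$. Replacing $G$ by $G+\Gamma$ makes (2) exact for the spaces parallel to $F_t^x,F_t^u$.

Finally, choose periodic points $\bar x_t,\bar u_t$ in the relative interiors of these faces, within $O(\kappa)$ of $x_t,u_t$. This is possible because $t_1$ and $t_2$ share a cell. Changing each $w_t$ by $O(\kappa)$ makes $\bar z$ a trajectory. For small $\kappa$, we have built a neutral cycle in $\mathcal C^\varepsilon$. ∎

### Step 4: Count the quiet stretches

**Theorem 9 (perturbation bound).** *If $\mathcal C^\varepsilon$ contains no neutral cycle for some $\varepsilon>0$, then $\mathcal C$ satisfies (PB).*

*Proof.* Fix $t$ with $E_t>0$, and let $\Lambda=1+|\log E_t|$. On $[t,b]$ the energy is nondecreasing and at most $2LR$. So it grows by a factor exceeding $1+\kappa^2$ at most $C\Lambda$ times. By Lemma 8, each stretch free of such steps has length at most $C\Lambda$. Therefore $b-t\le C\Lambda^2$.

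Since $E_t\le2LR$, this gives $E_t\le Ce^{-c\sqrt{b-t}}$, which also holds when $E_t=0$. By (6) and the dynamics, $|\delta z_t|^2\le CE_t$. ∎

## 9. Can the Rates Be Improved?

Both examples are scalar, with $X=U=[-1,1]$, $w_t=0$ and $x_0=\frac12$. We scale the costs so that $\mu=1$, omit additive constants, and set $\theta=\min(1,D/6)$.

### The square root is necessary

**Proposition 10.** *There is a class in the fast case on which every controller has regret at least $Te^{-C\sqrt k}$ for $T\ge Ck$.*

*Proof.* Use three modes $(A,B)$:

$$\text{mode 1: }(1,3),\qquad\text{mode 2: }(-\tfrac12,\tfrac34),\qquad\text{mode 3: }(-2,\tfrac32).$$

The graph has two nodes. Mode 2 loops at the first node. Mode 3 leads to the second node and loops there. Mode 1 leads back. Assumption 2 holds with $\sigma=\frac12$.

On a nearby neutral cycle we would have $B_t\pi_t\ne0$, so every input would be saturated and $\eta_t=0$. Saturation is infeasible in mode 1. The cycle would therefore use only mode 2 or only mode 3, and $\xi_t=A_t\xi_{t-1}$ could not be periodic and nonzero. So the class is fast.

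Let $N=\lceil\sqrt k\rceil$. Repeat the block consisting of mode 1 once, mode 2 $N$ times, and mode 3 $N$ times. The reference trajectory has $\bar x_t=\frac12$, with $\bar u_t=0$ in mode 1 and $\bar u_t=1$ otherwise.

In the deviations $e=x-\bar x$ and $v=u-\bar u$, charge $\frac12(e^2+v^2)$, plus $-\theta v$ in modes 2 and 3. At the end of each complete block $i$, add $-qs_ie$. Here $q=\theta4^{-N}/5$, and the $s_i$ are independent uniform signs. Set $s_i=0$ for an incomplete last block.

First minimize subject to $v=0$ in modes 2 and 3, ignoring the other constraints. Let $y_i$ be the deviation after the first stage of block $i$. The deviation returns to $y_i$ at the end of the block, so the objective is

$$\sum_i\Big[\tfrac12H_iy_i^2+\tfrac1{18}(y_i-y_{i-1})^2-qs_iy_i\Big],\qquad y_0=0,\quad1\le H_i\le\tfrac83.$$

Its Hessian is $3I-K$, where $K$ is entrywise nonnegative, has entries $\frac19$ next to the diagonal, and has row sums at most $2$. By the Neumann series, the inverse $G$ has row sums at most $1$ and $G_{ij}\ge\frac13 27^{-|i-j|}$. The minimizer is $y^*=qGs$, so $|y_i^*|\le q$ and it is feasible.

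This minimizer also solves the full problem. In mode 1 its costate satisfies $|p_t|=|v_t|/3\le2q/9$. Elsewhere $|p_t|\le2q+2|p_{t+1}|$, so $|p_t|\le3q4^N$. Thus the input multipliers $\theta-B_tp_t$ in modes 2 and 3 are nonnegative, and (1) holds.

The controller fixes $y_i$ before seeing $s_{i+N}$. Hence $\mathbb E|y_i-y_i^*|^2\ge q^2G_{i,i+N}^2\ge e^{-CN}$ whenever block $i+N$ is complete. By strong convexity, the regret is at least half the sum of these terms. ∎

### Ordinary MPC can miss the optimal rate

**Proposition 11.** *For the battery $x_t=x_{t-1}+u_t$, the regret of $\mathsf{MPC}_k$ is at least $cT/k-C$.*

*Proof.* Put $s_t=(-1)^t$, $e_t=x_t-s_t/2$, $v_t=u_t-s_t$ and $y_t=-s_tv_t\in[0,2]$. Let

$$M_t=\theta\big(1+(t\bmod2k)/k\big),\qquad\rho_t=3\theta s_{t-k+1},$$

and use the costs

$$f_t=\tfrac12e_t^2+(\rho_t-\rho_{t-1})e_t,\qquad c_t=\tfrac12v_t^2+M_ty_t+\rho_{t-1}v_t.$$

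Summation by parts shows that the cost on $[a,b]$ is

$$\sum_{t=a}^b\big[\tfrac12e_t^2+\tfrac12y_t^2+M_ty_t\big]+\rho_be_b-\rho_{a-1}e_{a-1}. \tag{10}$$

The trajectory $e=0$ is feasible and costs zero. So the regret is at least $\theta\sum_ty_t-C$.

Consider the plan at a time $a$ with $a\bmod2k\le k$ and $b=a+k-1\le T$. Write $g_t=-s_ae_t$. A move $y_t$ raises $g$ when $t$ has the parity of $a$, and lowers it otherwise. We claim that $\max(y_a,g_a)\ge\theta/(4k)$. Suppose not.

- If the plan has a later positive move of the same parity, let $t$ be the first. Then $g_j\le g_a$ for $a\le j<t$. Shifting part of that move to time $a$ changes (10) at rate at most $-\theta(t-a)/k+\theta(t-a+1)/(4k)<0$.
- Otherwise $g_j\le g_a$ throughout the plan. Increasing $y_a$ changes (10) at rate at most $M_a-3\theta+\theta(k+1)/(4k)<0$.

Both changes are feasible, because $y_a<2$ and the affected $g_j$ are below $\frac12$. This contradicts optimality and proves the claim.

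Along the MPC trajectory, $y_a=-s_ae_a-s_{a-1}e_{a-1}$. If the claim applies at both $a-1$ and $a$, it follows that $y_{a-1}+y_a\ge\theta/(4k)$. Each complete period of length $2k$ therefore contributes at least $\theta/8$ to $\sum_ty_t$. ∎

## 10. What Remains Open?

- **Rates within the fast case.** Is the rate always either $e^{-\Theta(\sqrt k)}$ or at least exponentially fast?
- **Borderline classes.** The slow case concerns every neighborhood of $\mathcal C$. When does its lower bound hold on $\mathcal C$ itself?
- **Curved constraints.** The $1+O(k^{-2})$ guarantee covers them, but the gap is proved only for polytopes.
- **Inexact predictions.** Which weights should replace $\varphi$ when distant forecasts are less reliable?
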